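\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathrm{err}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ENV}{\overline{\mathrm{OPT}}}
\newcommand{\NRD}{\mathrm{NRD}}
\newcommand{\FN}{\mathrm{FN}}
\newcommand{\FP}{\mathrm{FP}}
\newcommand{\crit}{\mathrm{crit}}
\newcommand{\dep}{\mathrm{dep}}

\title{Polynomial-Time E-Discovery Protocols\\ for Non-Realizable Data in Any Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

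\begin{document}
\maketitle

\begin{abstract}
In electronic discovery, a defendant must show that she has withheld few responsive documents while disclosing few non-responsive ones. Dong, Hartline, Shan, and Vijayaraghavan (2024) proved such guarantees for one-dimensional data that no linear classifier labels perfectly. They asked for guarantees in higher dimensions and suggested that the hardness of agnostic learning might force assumptions on the data distribution.

We give a polynomial-time protocol that needs no such assumption. In any dimension and against any defendant, with probability $1-\delta$ it misses no more responsive documents than the best linear classifier makes errors. We compare its disclosure with the optimum over computationally unbounded protocols with this guarantee. For fixed $\delta$, a truthful defendant, and $n$ independent documents from an arbitrary distribution, its expected non-responsive disclosure is $O(\log n)$ times the largest expected optimum over corpus sizes up to $n$.

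This comparison is best possible in two senses. Under the randomized Exponential Time Hypothesis, no polynomial-time protocol achieves a factor $o(\log n)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, none comes within a factor $n^{1-\gamma}$ of the optimum on every individual corpus, for any $\gamma>0$. We also give a polynomial-time protocol that accepts an erroneous or empty report, with a disclosure bound that grows at most linearly in the error of the best classifier, apart from the report's own false positives.
\end{abstract}

\section{Introduction}

A plaintiff (Bob) who asks a defendant (Alice) for the documents relevant to a lawsuit has little reason to trust her search. He could check it by reading everything, but he would then also read her non-responsive documents, which she is entitled to keep private. \citet{dhv22} proposed resolving this conflict with a trusted third party (Trent), who sees the documents as points in $\R^d$ but cannot judge them. When a linear classifier labels the documents perfectly, Trent can verify Alice's report by showing Bob only the \emph{critical points} among the non-responsive documents. These can be found by linear programming, and every correct protocol must disclose them.

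Real corpora are often \emph{non-realizable}: the best linear classifier makes some number $\err^*>0$ of errors. For $n$ documents on a line, \citet{dhsv24} gave a protocol that, with probability $1-\delta$, misses at most $\err^*$ responsive documents whatever Alice reports. We call a protocol with this guarantee \emph{accountable}. When Alice is truthful, theirs discloses $O((1+\err^*)\log n\log(1/\delta))$ non-responsive documents in expectation. For high-dimensional data they run it inside the Continuous Active Learning (CAL) method of \citet{cg14} and evaluate the combination experimentally. The first question they leave open is whether comparable guarantees can be proved in higher dimensions. They note that this may take distributional assumptions, since finding a good linear classifier on non-realizable data is NP-hard \citep{gr09}.

We show that Trent does not have to find a good classifier. It is enough that one exists. Suppose Alice hides more than $\err^*$ responsive documents. Then hidden documents make up more than half of the places where her report disagrees with the best classifier. If Trent scans the corpus in random order, the first such disagreement is therefore likely to be a hidden document. Up to that moment the best classifier fits the report perfectly, so a linear program recognizes that this document could be responsive. Moreover, each document that this test makes a truthful Alice disclose is a critical point of a random subcorpus, and every accountable protocol would be likely to disclose it on that subcorpus.

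A general disclosure guarantee has to be relative: if $n$ non-responsive documents lie on a circle, every accountable protocol discloses almost all of them. For a distribution $\D$ over labeled documents, let $\OPT_t(\D)$ be the expected optimal disclosure on $t$ independent documents, with no limit on computation. Our benchmark is $\ENV_n(\D)=\max_{t\le n}\OPT_t(\D)$. This is the best disclosure bound achievable on $\D$ among bounds that do not decrease as the corpus grows.

For fixed $\delta\le 1/2$, our results are as follows.
\begin{enumerate}
\item We give a polynomial-time accountable protocol for every dimension. On every distribution $\D$, a truthful Alice discloses $O(\log n)\cdot\ENV_n(\D)$ non-responsive documents in expectation (Theorem~\ref{thm:label}). The factor depends on neither $d$ nor $\err^*$, and the protocol does not know $\D$. Thus any nondecreasing disclosure bound for any accountable protocol, under any distributional assumption, holds for this one protocol up to a logarithmic factor. The theorem also has a form for a fixed corpus.

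\item We give a second polynomial-time accountable protocol that does not punish mistakes (Theorem~\ref{thm:tolerant}). Alice may submit the output of CAL, the positive side of a classifier, or nothing. Apart from her false positives, the disclosure bound is linear in the smaller of $\err^*$ and the number of responsive documents she omits. This dependence is necessary in the worst case (Theorem~\ref{thm:errors}). With an empty report, the protocol is a complete review method with guarantees on both recall and the number of documents read.

\item We show that $\log n$ is the right factor for efficient protocols. Under a standard hypothesis on finding cliques, implied by the randomized Exponential Time Hypothesis, no polynomial-time accountable protocol achieves $o(\log n)\cdot\ENV_n(\D)$ on all distributions (Theorem~\ref{thm:log}). Unbounded protocols lose nothing, so this factor is a purely computational cost.

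\item We show that the corpus-by-corpus minimality of the realizable case cannot be retained. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time protocol is within $n^{1-\gamma}$ of the optimal disclosure on every corpus, even if it may miss $d^{1-\gamma}\err^*$ responsive documents (Theorem~\ref{thm:np}).
\end{enumerate}
As in the earlier work, we assume that Bob and the court determine the label of a disclosed document correctly. Our lower bounds use corpora in which several documents share an embedding.

\paragraph{Related Work.}
An appendix of \citet{dhsv24} describes a high-dimensional protocol. It needs an oracle that lists all optimal classifiers and an assumption on Alice's report, and it comes without a disclosure bound. \citet{bs25} treat general hypothesis classes, and bound disclosure in the non-realizable case by a robust Leave-One-Out dimension. This is a worst-case parameter. It is small for linear classifiers with margin above $1/3$ and few errors, but for unrestricted linear classifiers it is at least the size of the largest subset of the corpus in convex position. \citet{an26} show that uniform sampling is minimax optimal for certifying few misses when no hypothesis class is used.

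Active learning in which only negative labels are costly was introduced by \citet{sss13}, whose agnostic algorithms are for thresholds and rectangles. \citet{bbhs22} certify individual predictions against corrupted training data, using either an error-minimization oracle or log-concavity.

Our random scan is a one-sided form of the selective sampling rule of \citet{cal94} for realizable data. \citet{whe15} related the cost of that rule to the size of certificates for a sample, and our count of its cost is a standard backwards analysis \citep{s93}. Our contribution is to show that the rule is a sound audit of an untrusted report on non-realizable data, and that its competitive ratio is optimal among efficient protocols under the hypothesis above.

\section{Model}
\label{sec:model}

\paragraph{Multi-party Protocols.}
An instance $(X,f)$ consists of $n$ documents embedded in $\R^d$ and true labels $f:X\to\{-1,+1\}$. Different documents may have the same embedding. Let $F=f^{-1}(+1)$ be the set of responsive documents and $n^+=|F|$. A linear classifier $h$ \emph{accepts} $x$ if $w\cdot x+b\ge0$ and \emph{rejects} it otherwise. Its numbers of false negatives and false positives are $\FN(h)$ and $\FP(h)$, and $\err^*=\err^*(f)=\min_h(\FN(h)+\FP(h))$.

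Alice knows $X$ and $f$, and Trent knows $X$. Trent may exchange messages with Alice and may \emph{disclose} documents. Bob reads each disclosed document and the court settles any dispute, so Trent learns its true label. Trent has no other access to $f$. Let $B$ be the set of disclosed documents. The \emph{recall} is $|B\cap F|/n^+$, and the \emph{non-responsive disclosure} is $\NRD=|B\setminus F|$.

A protocol specifies Trent's algorithm and an honest strategy for Alice. It is \emph{polynomial-time} if both run in time polynomial in the bit length of a rational instance. We fix a failure probability $\delta\in(0,1/2]$.

\begin{definition}
A protocol is \emph{accountable} if, for every instance and every strategy of Alice, $|F\setminus B|\le\err^*$ with probability at least $1-\delta$.
\end{definition}

Equivalently, the recall is at least $1-\err^*/n^+$. This is the guarantee in Theorem~4.1 of \citet{dhsv24} at its strictest setting.

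\paragraph{The Benchmark.}
Let $\OPT(X,f)$ be the infimum, over all accountable protocols, of the expected non-responsive disclosure on $(X,f)$ when Alice is honest. The protocol may be tailored to $(X,f)$ and may take any amount of time. A single unbounded protocol comes arbitrarily close to $\OPT$ on all instances: Alice announces a labeling $g$, and the parties run a nearly optimal protocol for $(X,g)$.

For a distribution $\D$ on $\R^d\times\{-1,+1\}$, define
\[
\OPT_t(\D)=\E_{(X,f)\sim\D^t}\OPT(X,f),\qquad \ENV_n(\D)=\max_{1\le t\le n}\OPT_t(\D).
\]

\paragraph{Critical Points.}
The next definition follows the leak operator and critical points of \citet{dhv22}, except that we do not require the labeled set to be separable.

\begin{definition}
A document $x$ is \emph{open} given a labeled set $Y$ if some linear classifier is correct on all of $Y$ and accepts $x$. A non-responsive document $x\in Y$ is \emph{critical} in $Y$ if it is open given $Y\setminus\{x\}$. We write $\crit(Y)$ for the number of critical documents in $Y$.
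\end{definition}

If $x$ is open given $Y$, it is open given every subset of $Y$. Openness is the feasibility of a linear program in $(w,b)$:
\begin{equation}\label{eq:lp}
w\cdot x+b\ge0,\qquad w\cdot y+b\ge0\ \text{ for positive }y\in Y,\qquad w\cdot y+b\le-1\ \text{ for negative }y\in Y.
\end{equation}
For an instance $(X,f)$, let $X_t$ be a uniformly random set of $t$ of its documents with their true labels, and put
\[
\kappa_t=\E\,\crit(X_t),\qquad \kappa=\max_{1\le t\le n}\kappa_t,\qquad \Psi=\sum_{t=1}^n\frac{\kappa_t}{t}\le(1+\ln n)\,\kappa .
\]

\paragraph{The Sweep.}
Both of our protocols use the following computation, which itself discloses nothing. In a \emph{sweep on $P\subseteq X$}, Trent labels $P$ positive and $X\setminus P$ negative, and orders $X$ uniformly at random. He \emph{flags} each document of $X\setminus P$ that is open given the documents before it.

\section{Theoretical Guarantees}
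\label{sec:theory}

We first consider an Alice who can label the whole corpus, and then an Alice whose report may be inaccurate or empty. The upper bounds are proved in Appendices~\ref{app:label} and~\ref{app:tolerant}.

\subsection{Report Labels}
\label{sec:label}

\begin{theorem}\label{thm:label}
Let $\eps\in(0,1]$ and $r=\lceil\log_{1+\eps}(1/\delta)\rceil$. On every instance in every dimension, Algorithm~\ref{alg:label} solves at most $rn$ linear programs and satisfies the following.
\begin{enumerate}
\item (Recall) For every report, with probability at least $1-\delta$,
\[
|F\setminus B|\le\min_h\big(\FN(h)+\eps\,\FP(h)\big).
\]
In particular, the protocol is accountable.
\item (Non-responsive disclosure) If Alice reports $P=F$, then
\[
\E\,\NRD\le r\Psi\le 2r\sum_{t=1}^n\frac{\E\,\OPT(X_t)}{t}.
\]
\end{enumerate}
Consequently, for every distribution $\D$, if $(X,f)\sim\D^n$ and Alice reports $P=F$, then
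\[
\E\,\NRD\le 2r\sum_{t=1}^n\frac{\OPT_t(\D)}{t}\le 2r(1+\ln n)\,\ENV_n(\D).
\]
\end{theorem}

\begin{algorithm}[ht]
\caption{Sweep Protocol for Label Report}\label{alg:label}
\begin{algorithmic}[1]
\State Alice reports a set $P\subseteq X$ as responsive.
\State Trent discloses $P$ and removes from $P$ the documents that prove non-responsive.
\State Trent runs $r$ independent sweeps on $P$ and discloses all flagged documents.
\State If a flagged document is responsive, Trent discloses all of $X$.
\end{algorithmic}
\end{algorithm}

Accountability needs only $\eps=1$, that is, $\lceil\log_2(1/\delta)\rceil$ sweeps. Smaller $\eps$ brings the recall closer to that of the optimal classifier. On a line, only the leftmost and rightmost non-responsive documents can be critical, so $\kappa\le2$. The disclosure is then $O(\log n\log(1/\delta))$, without the factor $1+\err^*$ of the earlier bound.

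The logarithm disappears when the optimum grows polynomially. If $\OPT_t(\D)\le Ct^\beta$ for all $t$, where $0<\beta\le1$, then the protocol discloses at most $2rCn^\beta/\beta$ in expectation. Likewise, if any accountable protocol has expected disclosure $o(n)$ on $\D$, then so does ours.

\citet{dhsv24} also ask about documents of differing sensitivity. The comparison in part~2 holds unchanged when both $\NRD$ and $\OPT$ charge each document an arbitrary nonnegative privacy weight. Trent does not need to know the weights.

The sweep has a geometric description as well. For a non-responsive document $x$, let its \emph{depth} $\dep(x)$ be the least number of errors on $X\setminus\{x\}$ of a linear classifier that accepts $x$.

\begin{proposition}\label{prop:depth}
A sweep on $F$ flags a non-responsive document $x$ with probability at least $1/(\dep(x)+1)$ and at most $8(d+2)/(\dep(x)+1)$.
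\end{proposition}

Thus the sweep extends the one-dimensional rule of sampling the $i$-th document below the threshold with probability proportional to $1/i$, although Trent never computes a depth. For example, suppose that for every $j\ge1$ at most $\theta j$ non-responsive documents have depth below $j$. Then the $i$-th smallest value of $\dep(x)+1$ is at least $i/\theta$, and so $\Psi\le8\theta(d+2)(1+\ln n)$.

\subsection{Report a Classifier, or Nothing}
\label{sec:tolerant}

Algorithm~\ref{alg:label} may disclose everything after one honest mistake. The next protocol instead treats Alice's report as a starting point and searches for what she missed.

\begin{theorem}\label{thm:tolerant}
Let $n\ge2$, $L=\lceil\log_2n\rceil+1$ and $r=\lceil\log_2(L/\delta)\rceil$. On every instance in every dimension and for every report $P_0\subseteq X$, Algorithm~\ref{alg:tolerant} runs in polynomial time and satisfies the following.
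\begin{enumerate}
\item (Recall) With probability at least $1-\delta$, $|F\setminus B|\le\err^*$.
\item (Non-responsive disclosure) With $z=\min\{|F\setminus P_0|,\err^*\}$,
\[
\E\,\NRD\le|P_0\setminus F|+O\big(1+r\kappa\,(z+\log n)\big).
\]
\end{enumerate}
The implied constant is absolute, and $\kappa\le2\max_{t\le n}\E\,\OPT(X_t)$.
\end{theorem}

\begin{algorithm}[ht]
\caption{Sweep Protocol for an Arbitrary Report}\label{alg:tolerant}
\begin{algorithmic}[1]
\State Alice reports $P_0$ and Trent discloses it. Throughout, $P$ is the set of responsive documents disclosed so far.
\For{$K=1,2,4,\dots$}
\State \textbf{Explore.} Process the documents in a fresh random order. Disclose the current document if it is undisclosed and is open given the earlier documents with their working labels. Then give it the working label $+1$ if it is in $P$, and $-1$ otherwise. Stop when this step has disclosed $K$ non-responsive documents or the order ends.
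\State \textbf{Rank.} Score each undisclosed $x$ by the length of the longest processed prefix $Y$ such that $x$ is open given $Y\setminus\{x\}$ with its working labels. Disclose documents by decreasing score until this step has disclosed $K$ non-responsive documents or none remain.
\State \textbf{Verify.} Run $r$ independent sweeps on $P$. Let $Q$ be the set of flagged documents not yet disclosed. If $|Q|\le K$, disclose $Q$, and halt if it contains no responsive document.
\EndFor
\end{algorithmic}
\end{algorithm}

If $P_0$ is the positive side of an optimal classifier, then $|P_0\setminus F|\le\err^*$, and we obtain a high-dimensional counterpart of Theorem~4.3 of \citet{dhsv24}. On a line our bound is $O(r(\err^*+\log n))$, where theirs is $O(\err^*\log n\log(n/\delta))$.

If $P_0=\varnothing$, Alice reviews nothing in advance. The expected number of documents that anyone reads is then at most $n^++O(1+r\kappa(\err^*+\log n))$. Like CAL, the protocol repeatedly ranks the documents and reviews the top of the ranking. It does not need to know $\err^*$ or $\kappa$.

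\subsection{Lower Bound}

The product $z\kappa$ in Theorem~\ref{thm:tolerant} cannot be replaced by a sum, even with unlimited computation.

\begin{theorem}\label{thm:errors}
Consider an accountable protocol in which Alice's only message is a set $P_0$. For all integers $z\ge1$ and $M\ge48z$, there are an instance with $n=2M+z$, $\err^*=z$ and $\kappa\le M/z+2$, and a report $P_0\subseteq F$ with $|F\setminus P_0|=2z+1$, for which $\E\,\NRD\ge M/64$.
\end{theorem}

\begin{proof}
Place $z$ responsive and $M$ non-responsive documents at the origin of $\R^M$, and one document at each standard basis vector. Let a uniformly random set $S$ of $2z+1$ basis vectors be responsive. Alice reports the responsive documents at the origin. Every classifier makes at least $z$ errors at the origin, and some classifier accepts exactly $S$. Hence $\err^*=z$.

View $X_t$ as a prefix of a random order. A basis vector can be critical in $X_t$ only if it precedes all responsive documents at the origin, or all non-responsive ones. This has probability at most $1/(z+1)+1/(M+1)$. At most one document at the origin is critical. So $\kappa\le M/z+2$.

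Given any history, the labels of the undisclosed basis vectors are exchangeable. The first $\lfloor M/8\rfloor$ basis vectors disclosed therefore contain at most $(2z+1)/8$ members of $S$ in expectation. By Markov's inequality, they contain at least $z+1$ with probability at most $1/4$. Accountability requires finding $z+1$ members of $S$ with probability at least $1/2$. So with probability at least $1/4$ the protocol discloses at least $M/8$ basis vectors, of which at least $M/8-3z\ge M/16$ are non-responsive. Some fixed $S$ attains the resulting bound.
\end{proof}

\section{Can an Efficient Protocol Disclose Much Less?}
\label{sec:hard}

Theorem~\ref{thm:label} falls short of exact minimality in two ways. It compares with smaller corpora as well as the given one, and it loses a logarithmic factor. We show that both are forced by the polynomial running time. The proofs are in Appendix~\ref{app:hard}.

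\begin{theorem}\label{thm:np}
Fix $\gamma\in(0,1)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time protocol has both of the following properties.
\begin{enumerate}
\item (Recall) For every instance and every strategy of Alice, $|F\setminus B|\le d^{1-\gamma}\err^*$ with probability at least $1-\delta$.
\item (Non-responsive disclosure) For every instance with $d\le n^\gamma$, if Alice is honest then $\E\,\NRD\le n^{1-\gamma}(1+\OPT(X,f))$.
\end{enumerate}
\end{theorem}

The second result assumes the \emph{Clique Hypothesis}: there is no constant $a$ such that, for every fixed $k$, a bounded-error randomized algorithm decides in time $O(N^a)$ whether an $N$-vertex graph has a $k$-clique. It follows from the randomized Exponential Time Hypothesis by the standard reduction; see \citet{chkx06}.

\begin{theorem}\label{thm:log}
Assume the Clique Hypothesis, and let $\rho(n)=o(\log n)$. No polynomial-time accountable protocol guarantees, for every $n$, every $d$ and every finitely supported $\D$, that an honest Alice has $\E\,\NRD\le\rho(n)\,\ENV_n(\D)$ on $(X,f)\sim\D^n$.
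\end{theorem}

Both proofs build a corpus from many blocks, each of which encodes the same graph. If the graph has a large independent set, every block offers Alice a place to hide documents and must be audited. Otherwise little auditing is needed, but an efficient Trent cannot tell the two cases apart.

For Theorem~\ref{thm:log}, the second case must be cheap at \emph{every} corpus size, although sampling noise in a thinly populated block creates hiding places of its own. We give $\Theta(\log n)$ blocks geometrically increasing weights. At any one corpus size, the light blocks are nearly empty and the counts in the heavy blocks are concentrated, so only a bounded number of blocks contribute significantly.

\section{Conclusion}

Although learning a linear classifier on non-realizable data is hard, auditing a document production against the best such classifier takes only linear programming. With a truthful defendant and a fixed failure probability, the resulting disclosure is within $O(\log n)$ of the best nondecreasing bound on every distribution. Under the Clique Hypothesis, no efficient protocol improves on this factor asymptotically.

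Several questions remain. We have not analyzed Alice's best response when she trades privacy against concealment; our recall guarantees hold for all her strategies, but the disclosure bound of Theorem~\ref{thm:label} is for a truthful report. We do not know whether the factor $\log\log n$ that $r$ contributes to Theorem~\ref{thm:tolerant} is needed. Finally, $\kappa$ can be estimated on a labeled corpus by sampling, and it bounds disclosure both from above and, on subcorpora, from below. It could therefore be used to compare document embeddings by how cheaply they can be audited.

\appendix

\section{Omitted Proofs}

\subsection{Proofs in Section~\ref{sec:label}}
\label{app:label}

For $S\subseteq X\setminus F$, let $f_S$ be the labeling whose responsive set is $F\cup S$. The first lemma is a randomized form of the minimality argument of \citet{dhv22}.

\begin{lemma}\label{lem:hide}
Suppose a protocol guarantees $|F\setminus B|\le\alpha\,\err^*$ with probability at least $1-\delta$, for every instance and every strategy of Alice. If $S\subseteq X\setminus F$ and $|S|>\alpha\,\err^*(f_S)$, then on $(X,f)$ with an honest Alice the protocol discloses a member of $S$ with probability at least $1-\delta$. In particular, $\OPT(X,f)\ge(1-\delta)\,\crit(X)$.
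\end{lemma}

\begin{proof}
Let the true labeling be $f_S$, and let Alice follow her honest strategy for $f$. With the same random choices, this execution is identical to the honest execution on $(X,f)$ until a member of $S$ is disclosed. So the event $B\cap S=\varnothing$ has the same probability in both. Under $f_S$ this event violates the guarantee, so its probability is at most $\delta$.

If $x$ is critical in $X$, then $\err^*(f_{\{x\}})=0$. Every accountable protocol therefore discloses $x$ with probability at least $1-\delta$.
\end{proof}

\begin{lemma}\label{lem:detect}
Let $P\subseteq F$ and $\eps\in(0,1]$. If $|F\setminus P|>\FN(h)+\eps\,\FP(h)$ for some linear classifier $h$, then a sweep on $P$ flags a member of $F\setminus P$ with probability greater than $\eps/(1+\eps)$.
\end{lemma}

\begin{proof}
Let $A$ be the set of documents in $F\setminus P$ that $h$ accepts, and let $U$ be the set of documents in $P$ that $h$ rejects. Then $|F\setminus P|=|A|+\FN(h)-|U|$, so
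\[
|A|>|U|+\eps\,\FP(h)\ge\eps\,(|U|+\FP(h)).
\]
The labels used in the sweep differ from those of $h$ exactly on $A$, on $U$, and on the false positives of $h$. The first of these documents in the random order lies in $A$ with probability
\[
\frac{|A|}{|A|+|U|+\FP(h)}>\frac{\eps}{1+\eps}.
\]
In that case $h$ accepts this document and agrees with the labels of all earlier ones, so the document is flagged.
\end{proof}

\begin{lemma}\label{lem:cost}
A sweep on $F$ flags $\Psi$ documents in expectation.
\end{lemma}

\begin{proof}
The first $t$ documents form a uniformly random set $X_t$, and the $t$-th document is flagged exactly when it is critical in $X_t$. Given $X_t$, the $t$-th document is uniform in $X_t$. So it is flagged with probability $\kappa_t/t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:label}]
A sweep solves at most $n$ programs of the form \eqref{eq:lp}. After line~2 we have $P\subseteq F\cap B$. If $|F\setminus P|\le\min_h(\FN(h)+\eps\,\FP(h))$, the recall bound holds with certainty. Otherwise, by Lemma~\ref{lem:detect}, some sweep flags a responsive document except with probability $(1+\eps)^{-r}\le\delta$, and then $B=X$.

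If $P=F$, no flagged document is responsive, so $\E\,\NRD\le r\Psi$ by Lemma~\ref{lem:cost}. Applying Lemma~\ref{lem:hide} to the instance $X_t$, and using $\delta\le1/2$, gives
\begin{equation}\label{eq:kappa}
\kappa_t\le2\,\E\,\OPT(X_t).
\end{equation}
This proves part~2. If $(X,f)\sim\D^n$, then $X_t\sim\D^t$, which gives the last statement.

For the weighted version, replace $\crit$ by the total weight of the critical documents. The proofs of Lemmas~\ref{lem:hide} and~\ref{lem:cost} treat each document separately and apply unchanged.
\end{proof}

From now on we generate a random order by giving each document an independent uniform \emph{time} in $[0,1]$. Let $X(q)$ be the set of documents with time less than $q$. For $Z\subseteq X$ and $x\in X$, define, using true labels,
\[
\pi^Z_x(q)=\Pr\big[x\text{ is open given }X(q)\setminus(Z\cup\{x\})\big],\qquad \psi^Z_x=\int_0^1\pi^Z_x(\tau)\,d\tau .
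\]
Thus $\psi_x^Z$ is the probability that $x$ is open given its predecessors outside $Z$. We omit $Z$ when it is empty. Lemma~\ref{lem:cost} says that $\sum_{x\notin F}\psi_x=\Psi$.

\begin{lemma}\label{lem:decay}
For every $q\in(0,1]$,
\[
\big(1-\pi^Z_x(q)\big)\,\psi^Z_x\le\min\Big\{q,\ 2\int_0^q\pi^Z_x(\tau)\,d\tau\Big\}.
\]
\end{lemma}

\begin{proof}
Write $\pi=\pi^Z_x$, $a=\pi(q)$ and $I=\int_0^q\pi$. We may assume $a<1$. The function $\pi$ is nonincreasing, so $qa\le I\le q$.

The union of $j$ independent copies of $X(q)$ is distributed as $X(q')$ with $q'=1-(1-q)^j\le jq$. If $x$ is open given this union, with $Z\cup\{x\}$ removed, then the same holds for each copy. Hence $\pi(jq)\le a^j$ whenever $jq\le1$, and $\int_q^1\pi\le qa/(1-a)$. It follows that $(1-a)\psi^Z_x\le(1-a)I+qa$, which is at most both $q$ and $2I$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:depth}]
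Let $s=\dep(x)$. Some classifier accepts $x$ and errs on $s$ other documents. If $x$ precedes all of them, it is flagged. This gives the lower bound.

For the upper bound we use the sampling argument of \citet{c95} and \citet{gw01}. We may assume $s>2(d+2)$, since otherwise the bound exceeds $1$. For $Y\subseteq X\setminus\{x\}$, let $v(Y)\in\R^{d+1}$ be the unique solution of \eqref{eq:lp} of least norm, or $\bot$ if there is no solution. Apply Helly's theorem to the constraints, together with the open ball of radius $\|v(Y)\|$ about zero if $v(Y)\ne\bot$. It shows that some subset of $Y$ of size at most $d+2$ has the same value of $v$. So at most $d+2$ documents $y\in Y$ satisfy $v(Y\setminus\{y\})\ne v(Y)$.

Take $q=2(d+2)/s$ and $Y=X(q)\setminus\{x\}$. For $y\ne x$, let $p_y$ be the probability that $v(Y\setminus\{y\})\ne v(Y\cup\{y\})$. This event is independent of whether $y\in Y$, so $q\sum_yp_y\le d+2$. When $v(Y)\ne\bot$, this classifier errs on at least $s$ documents other than $x$. They all lie outside $Y$, and the event holds for each of them. Thus $\sum_yp_y\ge s\,\pi_x(q)$, and $\pi_x(q)\le1/2$. Lemma~\ref{lem:decay} gives $\psi_x\le2q\le8(d+2)/(s+1)$.
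\end{proof}

\subsection{Proofs in Section~\ref{sec:tolerant}}
\label{app:tolerant}

\begin{proof}[Proof of Theorem~\ref{thm:tolerant}]
Call an iteration of the loop a \emph{stage}. Once $K\ge n$, the Rank step discloses all remaining documents and the protocol halts. So there are at most $L$ stages, each solving polynomially many linear programs. The stated bound on $\kappa$ is \eqref{eq:kappa}.

\emph{Recall.} Suppose $|F\setminus P|>\err^*$ when a Verify step begins. The documents of $F\setminus P$ are undisclosed. By Lemma~\ref{lem:detect} with $\eps=1$, the set $Q$ contains one of them except with probability $2^{-r}$, and then the protocol does not halt in this stage. A union bound over the stages gives failure probability at most $L2^{-r}\le\delta$.

\emph{Disclosure.} Let $h^*$ be an optimal classifier. Let $Z$ be the smaller of two sets: $F\setminus P_0$ (case~1) and the set of errors of $h^*$ (case~2). Then $|Z|=z$. Put
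\[
q=\frac1{16r(z+1)},\qquad \mu=5r\Psi+32r(z+1)\kappa .
\]
We show that a stage with $K\ge8\mu$ halts with probability at least $3/4$, whatever happened earlier.

We use three random sets, defined from the true labels and the fresh times of this stage. Here $X(q)$ refers to the times of the Explore step.
\begin{itemize}
\item $W$ is the set of non-responsive documents that are open given their predecessors in the Explore order.
\item $O$ is the set of documents $x$ that are open given $X(q)\setminus(Z\cup\{x\})$.
\item $Q'$ is the set of documents $x\notin O$ that are open given their predecessors outside $Z$ in at least one of the $r$ Verify orders.
\end{itemize}
Call the stage \emph{good} if
\[
X(q)\cap Z=\varnothing,\qquad Q'\cap Z=\varnothing,\qquad |W|+|O\setminus F|+|Q'\setminus F|<K.
\]

\emph{A good stage halts.} We first show by induction that the working labels on $X(q)$ are true. A non-responsive document always gets the label $-1$. A responsive document $x\in X(q)$ lies outside $Z$. In case~1 it is in $P_0$, and hence in $P$. In case~2, $h^*$ accepts $x$ and is correct on its predecessors, so $x$ is open and is in $P$ when it receives its label.

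The non-responsive documents disclosed while $X(q)$ is processed therefore lie in $W$. Since $|W|<K$, Explore processes all of $X(q)$. An undisclosed document then has score at least $|X(q)|$ exactly when it lies in $O$. Since $|O\setminus F|<K$, all of $O$ has been disclosed by the end of Rank.

At that point $F\setminus Z\subseteq P$. This is immediate in case~1. In case~2, $h^*$ witnesses that $F\setminus Z\subseteq O$. So the labels used by the Verify sweeps are true outside $Z$, which gives $Q\subseteq Q'$. A responsive member of $Q$ would lie in $F\setminus P\subseteq Z$, and $Q'\cap Z=\varnothing$. Hence $Q\subseteq Q'\setminus F$. This set has fewer than $K$ elements, so the protocol halts.

\emph{A stage with $K\ge8\mu$ is likely to be good.} For $\tau\le q$, the set $X(\tau)$ avoids $Z\setminus\{x\}$ with probability at least $1-zq\ge1/2$, independently of the times outside $Z$. Hence
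\begin{equation}\label{eq:clean}
\pi^Z_x(\tau)\le2\pi_x(\tau)\qquad\text{for }\tau\le q .
\end{equation}
Given its size, $X(q)$ is a uniformly random set, so $q\sum_{x\notin F}\pi_x(q)=\E\,\crit(X(q))\le\kappa$. With \eqref{eq:clean}, this gives $\E|O\setminus F|\le2\kappa/q$. By Lemma~\ref{lem:cost}, $\E|W|=\Psi$.

The Verify orders are independent of the Explore order. So Lemma~\ref{lem:decay} and \eqref{eq:clean} give, for every document $x$,
\[
\Pr[x\in Q']\le\big(1-\pi^Z_x(q)\big)\,r\,\psi^Z_x\le r\min\{q,\,4\psi_x\}.
\]
Thus $\E|Q'\cap Z|\le rqz\le1/16$ and $\E|Q'\setminus F|\le4r\Psi$. Also $\E|X(q)\cap Z|=qz\le1/16$. The sum in the third condition has expectation at most $\Psi+2\kappa/q+4r\Psi\le\mu$. By Markov's inequality, the stage fails to be good with probability at most $1/16+1/16+1/8=1/4$.

\emph{Total cost.} A stage discloses at most $3K$ non-responsive documents. Let $K_0\le1+16\mu$ be the first of $1,2,4,\dots$ that is at least $8\mu$. The earlier stages cost at most $3K_0$ in total. The stage with $K=2^jK_0$ is reached with probability at most $4^{-j}$, so the remaining stages cost at most $6K_0$ in expectation. Therefore $\E\,\NRD\le|P_0\setminus F|+9+144\mu$, and the theorem follows from $\Psi\le(1+\ln n)\kappa$.
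\end{proof}

\subsection{Proofs in Section~\ref{sec:hard}}
\label{app:hard}

\paragraph{The construction.}
Let $G$ be a graph with vertex set $V$, where $0\notin V$, and let $J\ge1$. We work in dimension $d=|V|+4$, with basis vectors $e_v$ for $v\in V\cup\{0\}$ and three further coordinates. The \emph{conflicts} are the edges of $G$ and the pairs $\{0,v\}$ with $v\in V$. For $i\in[J]$, put $\varphi_i=(1,i,i^2)$. \emph{Block $i$} consists of the following points:
\begin{itemize}
\item a non-responsive \emph{candidate} $x_{i,v}=(e_v,-3\varphi_i)$ for each $v\in V$;
\item a responsive \emph{gate} $x_{i,0}=(e_0,\varphi_i)$;
\item a responsive \emph{guard} $-(x_{i,u}+x_{i,v})$ for each conflict $\{u,v\}$.
\end{itemize}
The origin is one more non-responsive point and belongs to no block.

A \emph{$G$-corpus} has some number of documents, called copies, at each of these points. Let $g_i$ be the number of copies of gate $i$, let $y_i$ be the total number of copies of the candidates of block $i$, and let $y=\sum_iy_i$.

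\begin{lemma}\label{lem:yes}
In a $G$-corpus, fix a block $i$ and an independent set $T$ of $G$. Let $S$ consist of all copies of the points $x_{i,v}$ with $v\in T$. Then $\err^*(f_S)\le g_i$.
\end{lemma}

\begin{proof}
Let $c_v=1$ for $v\in T$, and let $c_v=-3$ for all other $v\in V\cup\{0\}$. The quantity $\lambda_j=4(j-i)^2$ is a linear function of $\varphi_j$. So there is a vector $w$ with
\[
w\cdot x_{j,v}=c_v-3\lambda_j\quad(v\in V),\qquad w\cdot x_{j,0}=-3+\lambda_j .
\]
Accept $x$ when $w\cdot x\ge1$. The origin is rejected. A conflict has at most one member in $T$, so in every block its two values sum to at most $-2$, and its guard is accepted. In block $i$, the accepted candidates are those of $T$, and the gate is rejected. In every other block $\lambda_j\ge4$, so the gate is accepted and all candidates are rejected. The only errors under $f_S$ are the copies of gate $i$.
\end{proof}

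Call a $G$-corpus \emph{guarded} if the origin has at least $4y$ copies and each guard of block $i$ has at least $y_i$ copies, for every $i$. Put $c_\delta=\lceil4\ln(1/\delta)\rceil$.

\begin{lemma}\label{lem:no}
Suppose every independent set of $G$ has size at most $s$. Call a candidate of block $i$ \emph{large} if it has more than $g_i/s$ copies.
\begin{enumerate}
\item Every $G$-corpus has $\OPT\le c_\delta\,(1+\text{number of candidates with at least one copy})$.
\item Every guarded $G$-corpus has $\OPT\le c_\delta\,(1+\text{number of large candidates})$.
\end{enumerate}
\end{lemma}

\begin{proof}
The \emph{audited} points are the candidates counted in the bound, and the origin if it has a copy. We tailor a protocol to the instance $(X,f)$. Alice is asked for the responsive set. If the corpus is not $X$ or her report is not $F$, Trent discloses everything. Otherwise he discloses $F$ and $c_\delta$ independent uniformly random copies of each audited point. If any label contradicts the report, he discloses everything. The honest cost on $(X,f)$ is as claimed, so it remains to prove accountability when the report is $F$.

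A false positive in the report is always detected. We may therefore assume that the truth is $f_S$ for some $S$ with $|S|>\err^*(f_S)$. It suffices to show that $S$ contains more than a quarter of the copies of some audited point, because $(3/4)^{c_\delta}\le\delta$.

Let $h=(w,b)$ be optimal for $f_S$. Suppose it rejects $R$ documents of $F$ and accepts $A$ documents of $X\setminus F$, of which $a$ lie in $S$. Its error is $R+(|S|-a)+(A-a)<|S|$, so
\begin{equation}\label{eq:bad}
2a>R+A .
\end{equation}
In particular, $S$ contains more than half of the copies of some non-responsive point. This proves part~1.

Now let the corpus be guarded, with $n_0\ge4y$ copies of the origin. If $h$ accepts the origin, then $a>n_0/2$. At most $y\le n_0/4$ of these $a$ documents are copies of candidates, so $S$ contains more than $n_0/4$ copies of the origin, as required.

Suppose instead that $h$ rejects the origin. Then $b<0$, so every accepted point has $w\cdot x>0$. Hence $h$ cannot accept a guard together with both points that define it. All documents counted in \eqref{eq:bad} now belong to blocks, so the corresponding counts in some block $i$ satisfy $2a_i>R_i+A_i$. Since $a_i\le A_i$, we get $R_i<A_i\le y_i$. Thus $h$ accepts some candidate of block $i$ and all guards of that block. It follows that $h$ rejects gate $i$, and that the accepted candidates of the block form an independent set.

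Let $\ell$ be the number of accepted documents at candidates of block $i$ that are not large. Then $\ell\le s\cdot g_i/s\le R_i$. The accepted large candidates of the block have $A_i-\ell$ copies, of which at least $a_i-\ell$ lie in $S$, and
\[
2(a_i-\ell)>R_i+A_i-2\ell\ge A_i-\ell .
\]
So $S$ contains more than half of the copies of some large candidate.
\end{proof}

Both reductions estimate the expected disclosure of a protocol by simulation. This is possible because the reduction knows $f$, and so can play the honest Alice and answer every disclosure. Since $0\le\NRD\le n$, the average of $O(n^2)$ independent runs is within $1/100$ of the expectation with probability at least $9/10$.

\begin{proof}[Proof of Theorem~\ref{thm:np}]
We use the theorem of \citet{z07} in its gap form. For every $\beta>0$, given an $N$-vertex graph $G$ and an integer $1\le s\le N$, it is NP-hard to distinguish the case that all independent sets have size at most $s$ from the case that one has size greater than $N^{1-\beta}s$. Take $\beta=\gamma/2$. We may assume that $N$ is large, so that $d^{1-\gamma}\le N^{1-\beta}$ for $d=N+4$.

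Build a $G$-corpus with $J=N^{\lceil5/\gamma\rceil}$ blocks. Give each candidate one copy, each gate $s$ copies, each guard $N$ copies, and the origin $4JN$ copies. This corpus is guarded, and $J\le n\le7JN^3$. In particular, $n^\gamma\ge N^5\ge d$. Suppose a protocol has both properties in the theorem.

If all independent sets have size at most $s$, no candidate is large, so $\OPT\le c_\delta$ by Lemma~\ref{lem:no}. For large $N$,
\[
\E\,\NRD\le(1+c_\delta)\,n^{1-\gamma}\le7(1+c_\delta)J/N^2\le J/4 .
\]
In the other case, Lemma~\ref{lem:yes} gives in each block a set $S$ with $|S|>d^{1-\gamma}s\ge d^{1-\gamma}\err^*(f_S)$. These $J$ sets are disjoint, so $\E\,\NRD\ge J/2$ by Lemma~\ref{lem:hide}. Simulation distinguishes the two cases in randomized polynomial time.
\end{proof}

For Theorem~\ref{thm:log} we need graphs in which independent sets of size $k$, if they exist, cover all vertices. We obtain them from a set with distinct triple sums, a device that \citet{cgv98} used for cliques in circulant graphs.

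\begin{lemma}\label{lem:lift}
Given $k\ge3$ and a graph $G_0$ on $N\ge2$ vertices, one can construct in time $(kN)^{O(1)}$ a graph $G$ on $km$ vertices, where $(kN)^3\le m\le(2kN)^3$, with the following properties. If $G_0$ has a $k$-clique, the vertices of $G$ can be partitioned into $m$ independent sets of size $k$. Otherwise $G$ has no independent set of size $k$.
\end{lemma}

\begin{proof}
Choose a prime $p$ with $kN<p\le2kN$, and let $m=p^3$. Assign distinct elements $\xi_{i,u}\in\mathbb F_p$ to the pairs $(i,u)\in[k]\times V(G_0)$, and put $a_{i,u}=(\xi_{i,u},\xi_{i,u}^2,\xi_{i,u}^3)$. The vertex set of $G$ is $[k]\times\mathbb F_p^3$. Two distinct vertices $(i,\eta)$ and $(j,\eta')$ are \emph{non}-adjacent exactly when $i\ne j$ and $\eta-\eta'=a_{i,u}-a_{j,v}$ for some adjacent vertices $u,v$ of $G_0$.

If $u_1,\dots,u_k$ is a clique of $G_0$, the sets $\{(i,\eta+a_{i,u_i}):i\in[k]\}$ for $\eta\in\mathbb F_p^3$ form the required partition.

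Conversely, an independent set of size $k$ has the form $\{(i,\eta_i):i\in[k]\}$. For each pair $\{i,j\}$, choose adjacent vertices $u_{ij},u_{ji}$ with $\eta_i-\eta_j=a_{i,u_{ij}}-a_{j,u_{ji}}$. Summing around three distinct indices $i,j,l$ gives
\[
a_{i,u_{ij}}+a_{j,u_{jl}}+a_{l,u_{li}}=a_{i,u_{il}}+a_{j,u_{ji}}+a_{l,u_{lj}} .
\]
Since $p>3$, Newton's identities show that the first three power sums determine a multiset of three field elements. The elements $\xi_{i,u}$ are distinct, so $u_{ij}=u_{il}$. Thus $u_{ij}$ depends only on $i$, and these $k$ vertices form a clique of $G_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
Suppose such a protocol exists. Fix $k\ge3$ and an $N$-vertex graph $G_0$, and take $G$ and $m$ from Lemma~\ref{lem:lift}.

\emph{The distribution.} Use $J=\lceil\log_2m\rceil$ blocks. In block $i$, give each candidate weight $2\cdot2^i$ and the gate weight $(2k-1)2^i$. Let $C=Jkm$ be the number of candidates, let $\Gamma$ be one plus the number of guards, and let $\Lambda=16C\Gamma$. Give the origin and each guard $\Lambda$ times the total weight of all candidates. Let $W$ be the sum of all weights, and let $\D$ pick a labeled point with probability proportional to its weight. Set $n=4kW$. Since $k\le m$, we have $m\le n\le m^{O(1)}$ with an absolute exponent, and so $\log n=O(J)$.

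A sample from $\D^t$ is a $G$-corpus. Write $\mu_i=t2^i/W$, and let $n_x$ be the number of copies of the point $x$. Any linear combination of these counts is a sum of $t$ independent terms, so
\begin{equation}\label{eq:var}
\operatorname{Var}\Big(\sum_xc_xn_x\Big)\le\sum_xc_x^2\,\E\,n_x .
\end{equation}

\emph{If $G_0$ has a $k$-clique, then $\OPT_n(\D)\ge Jm/4$.} Take $t=n$, so that $\mu_i\ge8k$ for all $i$. For each block $i$ and each of the $m$ independent sets in the partition, let $S$ be the set from Lemma~\ref{lem:yes}. The variable $|S|-g_i$ has mean $\mu_i$, and by \eqref{eq:var} its variance is at most $4k\mu_i$. By Chebyshev's inequality, $|S|>g_i\ge\err^*(f_S)$ with probability at least $1-4k/\mu_i\ge1/2$. The $Jm$ sets are disjoint, so Lemma~\ref{lem:hide} gives $\OPT_n(\D)\ge(1-\delta)Jm/2\ge Jm/4$.

\emph{If $G_0$ has no $k$-clique, then $\OPT_t(\D)\le10c_\delta k^2m$ for every $t$.} We apply Lemma~\ref{lem:no} with $s=k-1$. For a candidate $x$ of block $i$, the variable $g_i-(k-1)n_x$ has mean $\mu_i$ and variance at most
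\[
(2k-1)\mu_i+2(k-1)^2\mu_i\le2k^2\mu_i .
\]
If $x$ is large, then this variable is negative and $n_x\ge1$. By the inequalities of Markov and Chebyshev,
\[
\Pr[x\text{ is large}]\le\min\{2\mu_i,\ 2k^2/\mu_i\}.
\]
The values $\mu_i$ double with $i$. Summed over $i$, the terms with $\mu_i\le k$ contribute at most $4k$, and so do the terms with $\mu_i>k$. There are $km$ candidates in each block, so the expected number of large candidates is at most $8k^2m$.

It remains to account for unguarded samples. Let $\nu=\E\,y$. If $x$ is a guard or the origin, then $n_x-4y$ has mean $(\Lambda-4)\nu$ and variance at most $(\Lambda+16)\nu$. Since $\Lambda\ge16$, it is negative with probability at most $4/(\Lambda\nu)$. Hence the sample is unguarded with probability at most $4\Gamma/(\Lambda\nu)=1/(4C\nu)$. The number of candidates with a copy is at most $\min\{y,C\}$. Its expectation over the unguarded samples is therefore
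\[
\E\big[\min\{y,C\}\cdot\mathbf 1_{\text{unguarded}}\big]\le\min\{\nu,\ 1/(4\nu)\}\le1 .
\]
The two parts of Lemma~\ref{lem:no} give $\OPT_t(\D)\le c_\delta(2+8k^2m)\le10c_\delta k^2m$.

\emph{The algorithm.} Run the protocol on samples from $\D^n$. If $G_0$ has a $k$-clique, the expected disclosure is at least $Jm/4$, because the protocol is accountable. Otherwise it is at most $10c_\delta k^2m\,\rho(n)$. Since $\rho(n)=o(\log n)$ and $\log n=O(J)$, this is at most $Jm/8$ once $N$ exceeds a constant depending on $k$. Smaller graphs are handled by exhaustive search.

Simulation thus decides whether $G_0$ has a $k$-clique, with bounded error, in time $O(N^a)$ for each fixed $k$. The exponent $a$ depends only on the protocol. This contradicts the Clique Hypothesis.
\end{proof}

\end{document}
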